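# A Constant-Factor Algorithm for Resilient Planar Target Tracking with Fixed Convex Footprint Shapes and Any Number of Attacks

Claude

*Autonomous unpublished manuscript*

Abstract— **Each of $N$ robots chooses a trajectory, and an attacker who sees the choices then disables $\alpha$ robots. Published guarantees for this problem deteriorate with $\alpha$ unless the curvature of the objective is bounded away from one, a condition that target tracking can easily violate. We give a deterministic polynomial-time constant-factor approximation, valid for every $\alpha$, for covering weighted targets in the plane when the sensor footprints are scaled translates of a fixed number of convex shapes. The robots may plan in separate cliques and share only one small table of counters. This multiplies the ratio by at most the number of cliques that can reach a common target. Our main tool is an auction that applies to every monotone submodular function. When only the expected number of attacks is bounded, it gives a single clique one plan that is a 16-approximation for all values of that bound at once.**

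## I. Introduction

A robot team facing sensor attacks must commit to its motions before it learns which sensors will work. Two examples are:

- *(Target tracking)* Which way should each drone fly so that many targets stay in view after the worst $\alpha$ cameras are blocked?
- *(Monitoring)* Where should each sensor move if an event is observed by the nearest sensor that survives?

Zhou and Tokekar [1] posed this as distributed resilient submodular maximization, with target tracking as the application. They sought a constant-factor guarantee from cliques of robots that plan in parallel. In their algorithm, up to $\alpha$ robots in each clique take their individually best strategies, and the rest choose greedily.

Their guarantee is constant only under a restriction on the curvature or on $\alpha$, and the algorithm can indeed do poorly. Take one clique of $2\alpha$ robots, each able to cover either a common target of weight 2 or a private target of weight 1. The first $\alpha$ robots choose the common target, the attacker disables the others, and the team keeps value 2. Choosing private targets would have kept $\alpha$.

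In this paper, we show that planar tracking with fixed convex footprint shapes admits a constant factor with no restriction on curvature, robot density or the number of attacks.

**Related work.** *(Resilient submodular maximization)* With one strategy per robot, the algorithm of [2], which builds on [3], guarantees a fraction $\frac12\max\{1-\nu,\frac1{\alpha+1},\frac1{N-\alpha}\}$ of the optimum. The curvature $\nu$ equals one as soon as other robots can cover all the targets of some strategy. The coverage case is studied further in [4]. Under a cardinality budget $k$, constant factors are known for $o(\sqrt k)$ removals [5] and for $o(k)$ removals [6].

Even evaluating a given plan is hard in general. Polynomially many value queries cannot do so within $o(\sqrt{N/\log N})$ [7]. For arbitrary coverage functions, evaluation is the Minimum $k$-Union problem, whose known ratio $O(N^{1/4+\epsilon})$ is conjectured to be essentially tight [8].

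*(Distributed resilient maximization)* The clique algorithm is developed further in [9], with guarantee $(1-\nu)/2$. That paper also shows that myopic choice achieves $1-\nu$. Liu et al. [10] reproduce the centralized solution over a connected network. None of these bounds is constant when $\nu=1$ and $\alpha=N/2$.

*(Techniques)* Our shares are an approximate analogue of Fujishige's lexicographically optimal base [11], in a setting where the elements must also be chosen. Serving every agent a reduced demand is the theme of the Santa Claus problem [12]–[14]. Our levels and stopping rule are inspired by the layered search of [13]. Ascending auctions [15] and marginal values along a priority order [16] are also established ideas. The geometric arguments use random sampling in the style of Clarkson and Shor [17], and shallow cuttings [18].

**Contributions.**

- (*Target tracking*) We give what is, to our knowledge, the first constant-factor approximation for resilient planar tracking with a fixed number of convex footprint shapes and arbitrary $\alpha$. For the rectangles of [1] and one clique, the ratio is 138. A constant also holds when a target's value decays with its distance to the nearest surviving sensor.
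- (*Unknown number of attacks*) For every monotone submodular objective, we handle random attacks of bounded mean size without knowing the bound. This addresses a direction raised in the conclusion of [1].
- (*Distributed planning*) In both results, cliques optimize in parallel, and the ratio is multiplied by an overlap parameter $\kappa$. In tracking, a grid partition makes $\kappa$ constant whenever the communication range is at least a constant fraction of the sensing reach.

**Organization.** Section II states the problems and Section III the algorithms. Section IV gives the general guarantees, which Section V applies to tracking. Section VI concludes. All proofs are in the appendix.

**Notations.** For a set function $f$, write $f(A\mid B)=f(A\cup B)-f(B)$, omitting braces around singletons. For a vector $y$, write $y(T)=\sum_{i\in T}y_i$. A *homothet* of a planar shape is a translated, positively scaled copy.

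## II. Problem Formulation

The robots $\mathcal R=\{1,\dots,N\}$ have disjoint nonempty strategy sets $\mathcal X_i$ of size at most $D$, with union $\mathcal X$. The objective $f:2^{\mathcal X}\to\mathbb R_{\ge0}$ is normalized, monotone and submodular. A *plan* $S$ contains one strategy $s_i$ of each robot, and $S_T=\{s_i:i\in T\}$.

As in [1], the robots are partitioned into cliques $\mathcal C_1,\dots,\mathcal C_K$. Clique $k$ can evaluate $f$ only on subsets of its own strategies $\mathcal X(\mathcal C_k)$. The centralized problem is the case $K=1$. Attacks occur after planning.

Let $w_i=\max_{s\in\mathcal X_i}f(s)$. The robots know $N$ and positive bounds $w_{\min},w_{\max}$ on the nonzero $w_i$. For unit-weight targets, 1 and the number of targets will do. Put $L=\log_2(2Nw_{\max}/w_{\min})$.

**Problem 1** (Worst-case attacks [1]). Given an integer $0\le\alpha<N$, maximize over plans
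$$\mathrm{val}_\alpha(S)=\min_{T\subseteq\mathcal R,\ |T|\ge N-\alpha}f(S_T).$$
Denote the optimum by $f^\star$.

**Problem 2** (Attacks of bounded mean size). For a real $0\le\alpha<N$, maximize over plans
$$\overline{\mathrm{val}}_\alpha(S)=\min_{\mathbb E|T|\ge N-\alpha}\mathbb E f(S_T).$$
The minimum is over all distributions of the surviving set $T$, so failures may be correlated and may depend on $S$.

## III. Algorithm

We give each robot a *share* $y_i$ such that every set of robots earns at least the sum of its shares. We then try to make the small shares large.

### A. Auction

A *bid* $e$ is a labelled copy of a strategy $s(e)$, with a size $b(e)\in[0,\infty]$ that limits how much value it claims. For a finite set $E$ of bids, define
$$g(E)=\min_{E'\subseteq E}\big[f(s(E'))+b(E\setminus E')\big].\tag{1}$$
This is the usual restriction of a polymatroid to a box [19]. It can be computed by submodular minimization [20]. A strategy used as an argument of $g$ stands for a new bid of infinite size.

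Algorithm 1 tries to give share $t$ to every robot in a set $I$, while respecting a set $\Phi$ of fixed bids. Every bid it places has size $2t$ and an integer *level* $\ell\ge0$. Bids are never deleted, even when their owner bids again. We use the following terms.

- $E_\ell$ is the set of placed bids of level at least $\ell$.
- $T_\ell$ is the set of robots whose latest bid has level at least $\ell$.
- Placed bids are ordered by decreasing level, with earlier bids first within a level.
- The *holding* of a placed bid is $h(e)=g(e\mid\Phi\cup\{\text{bids preceding }e\})$.
- A robot is *content* if it has bid and its latest bid has holding at least $t$.

**Algorithm 1: Auction$(I,\Phi,t)$**

1. If every robot in $I$ is content, **succeed** and return the strategies of the latest bids.
2. Take a robot $i\in I$ that is not content. Find the smallest $\ell\ge0$ for which some $s\in\mathcal X_i$ has $g(s\mid\Phi\cup E_\ell)\ge2t$. If there is none, return the **blocked set** $\{i\}$.
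3. Robot $i$ places a bid on $s$ at level $\ell$.
4. Let $k\ge0$ maximize $3^k|T_k|$. If $3^k|T_k|>|I|$, return the **blocked set** $T_k$. Otherwise go to line 1.

### B. Raising the Shares

Algorithm 2 raises a common share and freezes robots as they become blocked. It does not use $\alpha$.

**Algorithm 2: Shares$(J)$, for a set $J$ of robots in one clique**

1. Give each $i\in J$ a strategy $s_i$ of value $w_i$. Set $I=\{i\in J:w_i>0\}$, $\Phi=\emptyset$ and $t=w_{\min}/N$. Set $y_i=t$ on $I$ and $y_i=0$ on $J\setminus I$.
2. While $I\neq\emptyset$, run Auction$(I,\Phi,\frac{15}{14}t)$.
   - On success, adopt the returned strategies, replace $t$ by $\frac{15}{14}t$, and set $y_i=t$ on $I$.
   - On a blocked set $T$, discard the auction's bids. For each $i\in T$, add to $\Phi$ a bid on $s_i$ of size $y_i$, and remove $i$ from $I$.
3. Return the strategies and the shares.

### C. Distributed Resilient Planning

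As in [1], [2], the strongest robots simply take their best strategies. Here a value threshold determines how many do so.

**Algorithm 3: Resilient planning**

1. For each threshold $v=2^jw_{\min}$, $j=0,\dots,\lfloor L\rfloor$, let $J_v=\{i:w_i<v\}$. Each robot outside $J_v$ takes a strategy of value $w_i$. In parallel, each clique runs Shares$(J_v\cap\mathcal C_k)$. Call the resulting plan $S^v$.
2. For each $v$ and each possible share value, count the robots of $J_v$ with that share. Add these counts across the cliques.
3. Let $\sigma_v$ be the sum of the $N-\alpha$ smallest shares in $J_v$, or $\infty$ if $|J_v|<N-\alpha$.
4. Execute $S^v$ for the smallest $v$ maximizing $\min\{v,\sigma_v\}$.

## IV. Performance Analysis

Two quantities take the place of curvature.

**Overlap.** Let $\kappa\ge1$ be the least number such that
$$\sum_k f(X\cap\mathcal X(\mathcal C_k))\le\kappa f(X)\qquad\text{for all }X\subseteq\mathcal X.$$
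Always $\kappa\le K$. For coverage, $\kappa$ is at most the largest number of cliques that can reach one target.

**Thinnability.** We call $f$ *$(c,d)$-thinnable* if, for every nonempty $X\subseteq\mathcal X$ and $\theta\in(0,1]$, some $X'\subseteq X$ satisfies
$$|X'|\ge\theta|X|,\qquad f(X')\le c\,\theta f(X)+d\max_{s\in X}f(s).\tag{2}$$
The algorithms never need to find $X'$, or to know $c$, $d$ or $\kappa$.

**Theorem 1** (Performance of Algorithm 2). *Let $f$ be normalized, monotone and submodular.*

1) (Certificate) *The output of Shares$(J)$ satisfies*
$$f(S_T)\ge y(T)\qquad\text{for all }T\subseteq J.\tag{3}$$
*Moreover, for every plan $O$ and every set of the form $P=\{i\in J:y_i\le\tau\}$,*
$$f(O_P)\le16\,y(P).\tag{4}$$

2) (Approximation performance) *If each clique runs Shares$(\mathcal C_k)$, with no communication between cliques, then the resulting plan satisfies*
$$\overline{\mathrm{val}}_\alpha(S)\ge\frac1{16\kappa}\max_O\overline{\mathrm{val}}_\alpha(O)\qquad\text{for all }\alpha\in[0,N).$$

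3) (Running time) *Shares$(J)$ runs $O(|J|+L)$ auctions of at most $3|J|+1$ bids each. It takes time polynomial in $|J|$, $D$ and $L$.*

**Theorem 2** (Performance of Algorithm 3). *Suppose also that $f$ is $(c,d)$-thinnable, and let $\Gamma=16(1+c)+2d$.*

1) (Approximation performance) *For every integer $0\le\alpha<N$, the output satisfies $\mathrm{val}_\alpha(S)\ge f^\star/(\kappa\Gamma)$.*

2) (Running time and communication) *Each clique takes time polynomial in its size, $D$ and $L$. The only exchange between cliques is one team-wide sum of $O(L^2)$ counters.*

**Approximation performance.** Inequality (3) says that surviving robots earn their shares. Inequality (4) says that no other plan does much better for the robots with the smallest shares. Together they settle Problem 2. Thinnability then converts the random attack used in that argument into one that respects a fixed budget.

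**Communication.** On a connected graph, the sum takes one pass up and down a spanning tree. This exchange is an addition to the model of [1]. Proposition 1 shows that deterministic algorithms need some exchange.

## V. Target Tracking

In the *footprint model*, each strategy has a planar footprint, and $f(X)$ is the total weight of the point targets in the union of the footprints of $X$. Weights are nonnegative. Covered area and the expected number of covered targets are included, by placing one weighted point in each cell of the arrangement of footprints.

In the *distance model*, strategy $s$ places a sensor at $x_s\in\mathbb R^2$, and
$$f(X)=\sum_z\max_{s\in X}\phi_z(\|x_s-z\|),\qquad f(\emptyset)=0.$$
Each target $z$ has its own nonnegative, nonincreasing function $\phi_z$.

**Theorem 3** (Resilient target tracking). *For every $N$ and every $\alpha<N$, Algorithm 3 is a deterministic polynomial-time $\kappa\Gamma$-approximation for Problem 1, where:*

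1) *$\Gamma=O(q)$ if every footprint is a homothet of one of $q$ compact convex shapes with nonempty interior;*

2) *$\Gamma=48q+42$ if every footprint is a translate of one of $q$ axis-parallel rectangles;*

3) *$\Gamma=O(1)$ in the distance model.*

*The implied constants are absolute.*

Case 1 includes disks of arbitrary radii, and downward cameras with a common heading and field of view at arbitrary altitudes. The four motion primitives of [1] give case 2 with $q=2$, so $\Gamma=138$.

Suppose no strategy senses farther than $r_s$ from its robot's current position, and the communication range is $r_c$. The robots in each cell of a grid of side $r_c/\sqrt2$ form a clique. A disk of radius $r_s$ meets at most $(2\sqrt2\,r_s/r_c+2)^2$ cells, which bounds $\kappa$. The ratio is then independent of $N$, $K$ and $\alpha$.

**Proposition 1** (Limits). *The following hold for Problem 1 with unit-disk footprints, and also with axis-parallel unit-square footprints.*

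1) *There is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, even for $K=1$.*

2) *A deterministic algorithm with no communication between cliques has worst-case ratio at least $\sqrt{\alpha+1}$, even for $\kappa=1$.*

## VI. Conclusion

Resilient planar tracking with a fixed number of convex footprint shapes has a constant-factor approximation for any number of attacks. Cliques of bounded overlap can compute it in parallel. For attacks of bounded mean size, the same auction handles every monotone submodular objective.

Our constants are large, especially for general convex shapes, and we have not tested the algorithm in simulation. Our fixed-budget guarantee does not cover freely rotating footprints or objectives that fuse many weak measurements of one target. We leave these for future work.

## References

[1] L. Zhou and P. Tokekar, "An approximation algorithm for distributed resilient submodular maximization," 2019.

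[2] L. Zhou, V. Tzoumas, G. J. Pappas, and P. Tokekar, "Resilient active target tracking with multiple robots," *IEEE Robot. Autom. Lett.*, 2019.

[3] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Resilient non-submodular maximization over matroid constraints," arXiv:1804.01013.

[4] M. Ishat-E-Rabban and P. Tokekar, "Failure-resilient coverage maximization with multiple robots," arXiv:2007.02204.

[5] J. B. Orlin, A. S. Schulz, and R. Udwani, "Robust monotone submodular function maximization," *Math. Program.*, 2018.

[6] I. Bogunovic, S. Mitrović, J. Scarlett, and V. Cevher, "Robust submodular maximization: A non-uniform partitioning approach," *ICML*, 2017.

[7] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM J. Comput.*, 2011.

[8] E. Chlamtáč, M. Dinitz, and Y. Makarychev, "Minimizing the union: Tight approximations for small set bipartite vertex expansion," *SODA*, 2017.

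[9] L. Zhou, V. Tzoumas, G. J. Pappas, and P. Tokekar, "Distributed attack-robust submodular maximization for multi-robot planning," arXiv:1910.01208.

[10] J. Liu, L. Zhou, P. Tokekar, and R. K. Williams, "Distributed resilient submodular action selection in adversarial environments," arXiv:2105.07305.

[11] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, 1980.

[12] A. Asadpour, U. Feige, and A. Saberi, "Santa Claus meets hypergraph matchings," *ACM Trans. Algorithms*, 2012.

[13] C. Annamalai, C. Kalaitzis, and O. Svensson, "Combinatorial algorithm for restricted max-min fair allocation," *ACM Trans. Algorithms*, 2017.

[14] É. Bamas, P. Garg, and L. Rohwedder, "The submodular Santa Claus problem in the restricted assignment case," *ICALP*, 2021.

[15] D. P. Bertsekas, "The auction algorithm: A distributed relaxation method for the assignment problem," *Ann. Oper. Res.*, 1988.

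[16] A. Gupta and R. Levin, "Fully-dynamic submodular cover with bounded recourse," *FOCS*, 2020.

[17] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, 1989.

[18] J. Matoušek, "Reporting points in halfspaces," *Comput. Geom.*, 1992.

[19] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[20] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory Ser. B*, 2000.

[21] L. Ma, *Bisectors and Voronoi Diagrams for Convex Distance Functions*, Ph.D. thesis, FernUniversität Hagen, 2000.

[22] P. Bose, P. Carmi, S. Collette, and M. Smid, "On the stretch factor of convex Delaunay graphs," *J. Comput. Geom.*, 2010.

[23] T. M. Chan and K. Tsakalidis, "Optimal deterministic algorithms for 2-d and 3-d shallow cuttings," *Discrete Comput. Geom.*, 2016.

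[24] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

## Appendix

### a) The auction

The function $g$ has the following properties.

- **(G1)** It is normalized, monotone and submodular.
- **(G2)** $g(E)\le f(s(E))$, with equality if all sizes are infinite.
- **(G3)** $g(E)\le b(E)$, with equality if $f(s(E'))\ge b(E')$ for all $E'\subseteq E$.
- **(G4)** For $e\notin E$, we have $g(e\mid E)=\min\{b(e),\,g(s(e)\mid E)\}$.

For monotonicity, intersect a minimizer in (1) for the larger set with the smaller set. For submodularity, take minimizers for two sets, and use their union and intersection as candidates for the union and intersection of those sets. Properties (G2) and (G3) are immediate from (1). For (G4), split the minimum according to whether $e\in E'$.

**Lemma 1.** *Auction$(I,\Phi,t)$ places at most $3|I|+1$ bids. If it returns a blocked set $T$, then $T$ is nonempty and every plan $O$ satisfies*
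$$g(O_T\mid\Phi)\le14\,t\,|T|.\tag{5}$$

*Proof.* At any moment, let $G_\ell=g(E_\ell\mid\Phi)/(2t)$. Let $a_\ell$ be the number of bids of level exactly $\ell$. Of these, $n_\ell=|T_\ell|-|T_{\ell+1}|$ are latest bids.

By (G4), placing a bid at level $\ell$ raises $G_\ell$ by exactly one. Since $G_\ell$ never decreases, $a_\ell\le G_\ell$.

Holdings never increase, because the set of bids preceding a given bid only grows. A superseded bid therefore has holding less than $t$, and a latest bid has holding at most $2t$. The holdings at level $\ell$ telescope to $2t(G_\ell-G_{\ell+1})$. Hence
$$G_\ell-G_{\ell+1}\le n_\ell+\tfrac12(a_\ell-n_\ell)\le\tfrac12(n_\ell+G_\ell),$$
that is, $G_\ell\le n_\ell+2G_{\ell+1}$.

Put $M=\max_k3^k|T_k|$. Since $G_\ell=0$ for large $\ell$, unrolling gives
$$G_\ell\le\sum_{j\ge0}2^jn_{\ell+j}=|T_\ell|+\sum_{j\ge1}2^{j-1}|T_{\ell+j}|\le2M\,3^{-\ell}.\tag{6}$$
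Thus the number of bids is at most $\sum_\ell G_\ell\le3M$. We have $M\le|I|$ before each bid, which proves the first claim.

Suppose line 2 returns $\{i\}$. Since $E_\ell=\emptyset$ for large $\ell$, every $s\in\mathcal X_i$ has $g(s\mid\Phi)<2t$, and (5) holds.

Suppose line 4 returns $T=T_k$. Then $M=3^k|T|>|I|$, so $T\ne\emptyset$ and $k\ge1$. By (6), $G_{k-1}\le6|T|$. When a robot $i\in T$ placed its latest bid, level $k-1$ failed the test in line 2. By submodularity, $g(s\mid\Phi\cup E_{k-1})<2t$ still holds for all $s\in\mathcal X_i$. Therefore
$$g(O_T\mid\Phi)\le g(E_{k-1}\mid\Phi)+\sum_{i\in T}g(o_i\mid\Phi\cup E_{k-1})\le12t|T|+2t|T|.\qquad\blacksquare$$

### b) Proof of Theorem 1

**Proof of the certificate.** Robots with $w_i=0$ have share zero and add no value to any set, so we ignore them.

We show that (3) holds throughout Algorithm 2. Initially, a nonempty $T$ has $f(S_T)\ge w_{\min}\ge y(T)$. A blocked auction changes no strategy or share.

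Consider a successful auction and a set $T$. Let $\Phi'$ be the fixed bids of the frozen robots in $T$, and let $E'$ be the latest bids of $T\cap I$. The invariant before the auction and (G3) give $g(\Phi')=b(\Phi')$. Now add the bids of $E'$ in the auction's order. By (G2) and (G1), the new strategies and shares satisfy
$$f(S_T)\ge g(\Phi'\cup E')\ge b(\Phi')+\sum_{e\in E'}h(e)\ge y(T).$$

For (4), note that $t$ never decreases. So $P$ is the union of an initial sequence $B_1,\dots,B_j$ of blocked sets. Let $\Phi^*$ consist of their fixed bids. It contains the set $\Phi$ used in each auction that returned one of $B_1,\dots,B_j$. By Lemma 1 and (G1),
$$g(O_{B_a}\mid\Phi^*)\le14\cdot\tfrac{15}{14}\,y(B_a)=15\,y(B_a)\qquad(a\le j).$$
Using (G1)–(G3), we obtain
$$f(O_P)=g(O_P)\le g(\Phi^*)+\sum_{a\le j}g(O_{B_a}\mid\Phi^*)\le16\,y(P).$$

**Proof of approximation ratio.** We first combine the cliques, in a form also needed for Theorem 2. Let $J\subseteq\mathcal R$, and let each clique run Shares$(J\cap\mathcal C_k)$. Summing (3) over the cliques gives
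$$f(S_T)\ge y(T)/\kappa\qquad(T\subseteq J).\tag{7}$$

Let $\sigma(j)$ be the sum of the $j$ smallest shares in $J$, interpolated linearly between integers. This function is convex and nondecreasing. For $0<m\le|J|$, let $\tau$ be the $\lceil m\rceil$-th smallest share, and set
$$P=\{i\in J:y_i<\tau\},\qquad P'=\{i\in J:y_i\le\tau\},\qquad\theta=\frac{m-|P|}{|P'\setminus P|}\in(0,1].$$
All shares in $P'\setminus P$ are equal, so
$$\sigma(m)=(1-\theta)\,y(P)+\theta\,y(P').\tag{8}$$
Apply (4) within each clique. By subadditivity, every plan $O$ satisfies
$$f(O_P)\le16\,y(P),\qquad f(O_{P'})\le16\,y(P').\tag{9}$$

Now take $J=\mathcal R$ and $m=N-\alpha$. The attack that leaves $P'$ with probability $\theta$, and $P$ otherwise, has $m$ survivors in expectation. By (8) and (9), $\overline{\mathrm{val}}_\alpha(O)\le16\,\sigma(m)$.

Conversely, if $\mathbb E|T|\ge m$, then (7) and Jensen's inequality give
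$$\kappa\,\mathbb Ef(S_T)\ge\mathbb E\,\sigma(|T|)\ge\sigma(m).$$
Together these prove part 2.

**Proof of running time.** Applying (3) to a singleton gives $t\le w_{\max}$. So there are $O(L)$ successful auctions, and at most $|J|$ blocked ones. Lemma 1 bounds the bids in each.

While an auction continues, line 4 keeps all levels at most $\log_3|J|$. Finding the next bid therefore takes $O(|J|+D\log(2|J|))$ evaluations of $g$. Each is a submodular minimization over $O(|J|)$ bids. ∎

### c) Proof of Theorem 2

**Proof of approximation ratio.** Put $m=N-\alpha$. A set of at least $m$ survivors either contains a robot outside $J_v$, which alone earns at least $v$, or lies within $J_v$, where (7) applies. Hence
$$\mathrm{val}_\alpha(S^v)\ge\min\{v,\sigma_v\}/\kappa.$$
Assume $f^\star>0$ and put $v^*=f^\star/\Gamma$. It suffices to find a threshold with $\min\{v,\sigma_v\}\ge v^*$.

Let $v$ be the smallest threshold that is at least $v^*$. It exists because $f^\star\le Nw_{\max}$. Every $i\in J_v$ has $w_i\le2v^*$: either $v=w_{\min}$ and $w_i=0$, or $w_i<v<2v^*$.

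If $|J_v|<m$, then $\sigma_v=\infty$ and we are done. Otherwise, define $P,P',\theta$ as above for $J=J_v$, and let $O$ be optimal for Problem 1. Apply (2) to $X=O_{P'\setminus P}$. The resulting $X'$ has at least $m-|P|$ strategies, so the attacker can leave exactly $O_P\cup X'$. By (9),
$$f^\star\le f(O_P)+f(X')\le16\,y(P)+16c\,\theta\,y(P')+2d\,v^*.$$
By (8), both $y(P)$ and $\theta\,y(P')$ are at most $\sigma_v$. Thus $\Gamma v^*\le16(1+c)\sigma_v+2d\,v^*$, which gives $\sigma_v\ge v^*$.

**Proof of running time and communication.** There are $O(L)$ thresholds. Each share is zero or has the form $(15/14)^jw_{\min}/N\le w_{\max}$, so there are $O(L)$ possible shares. The claims follow from Theorem 1. ∎

### d) Proof of Theorem 3

By Theorem 2, it suffices to prove thinnability. Fix $X$ and $\theta$, and put $w=\max_{s\in X}f(s)$. We may assume $w>0$. We use two observations.

*Unit weights.* Inequality (2) is homogeneous in the target weights. Since there are finitely many choices of $X'$, its solvability is preserved under limits of weights. So we may take integer weights and split the targets into unit copies. After discarding targets not covered by $X$, we have $n=f(X)$ unit targets.

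*Grouping.* Suppose $X$ can be partitioned into groups of value at most $dw$ each, whose values sum to at most $cf(X)$. Then (2) holds. Indeed, take groups in increasing order of value per strategy until at least $\theta|X|$ strategies are collected. The groups before the last have total value at most $c\,\theta f(X)$, and the last adds at most $dw$.

**Convex shapes.** Enlarge the footprints slightly, so that they cover the same targets and no target lies on a boundary. Small perturbations now leave coverage unchanged, so we may take the $q$ shapes to be smooth and strictly convex. Add three auxiliary points whose triangle contains all footprints. Perturb the points so that no three are collinear and no four lie on the boundary of one homothet of any of the shapes.

For a finite set $Z$ of these points, call a homothet *$Z$-free* if its interior misses $Z$. We use two standard facts about each such shape [21], [22].

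- The boundaries of two distinct homothets meet in at most two points.
- The *Delaunay graph*, which joins two points of $Z$ if they lie on the boundary of a $Z$-free homothet, is planar.

Let $Z$ contain the auxiliary points, and let $F$ be a footprint disjoint from $Z$. We associate with $F$ a tuple of at most four points of $Z$. Only homothets of $F$ are used, and ties are broken by a fixed order.

1. Dilate $F$ about a fixed interior point until its boundary meets a point $u_1\in Z$.
2. Dilate the result about $u_1$ until its boundary meets a second point $u_2\in Z$. This happens because these dilations exhaust an open half-plane that meets the auxiliary triangle, and hence contains an auxiliary point.
3. Consider all homothets with $u_1,u_2$ on their boundary. By the first fact, their parts on a given side of the line $u_1u_2$ are nested. So if $Z$ has points on that side, one of them lies inside every such homothet whose interior contains any of them. Record this point for each side.

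Let $U(F,Z)$ be the set of targets lying inside some $Z$-free homothet through $u_1$ and $u_2$. It contains all targets covered by $F$. For fixed $Z$, it depends only on the shape and the Delaunay edge $u_1u_2$. By step 3, it is also determined by the tuple.

Deleting from $Z$ a target outside the tuple leaves the tuple unchanged. It follows that
$$z\in U(F,Z)\setminus F\quad\Longrightarrow\quad z\notin Z\ \text{ and }\ z\text{ is in the tuple of }(F,Z\cup\{z\}).\tag{10}$$
Otherwise $U(F,Z\cup\{z\})$ would equal $U(F,Z)$ and so contain $z$, which is impossible.

Put $\beta=w+\theta n$. Form $Z$ by adding each target to the auxiliary points independently with probability $\pi=1/(4\beta)$. Let $\mathcal E$ be the event that $F$ misses $Z$. It fails with probability at most $w\pi\le1/4$. For each target $z\notin F$, (10) gives
$$\Pr[\mathcal E,\ z\in U(F,Z)]\le\frac{1-\pi}{\pi}\,\Pr[\mathcal E,\ z\text{ is in the tuple of }(F,Z)].$$
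Summing over $z$ yields $\mathbb E\big[\mathbf 1_{\mathcal E}\,|U(F,Z)\setminus F|\big]\le4/\pi=16\beta$.

Call a strategy *good* if its footprint satisfies $\mathcal E$ and $|U(F,Z)|\le65\beta$. By Markov's inequality, each strategy is good with probability at least $1/2$.

The $q$ Delaunay graphs have at most $q(3|Z|-6)$ edges in total. This positive quantity has expectation $q(3\pi n+3)\le4q/\theta$. So for any $X_0\subseteq X$, there is an outcome in which one edge of one graph is shared by at least $\theta|X_0|/(8q)$ good strategies of $X_0$. Together, these strategies cover at most $65\beta$ targets.

If $\theta>1/2$, take $X'=X$, whose value is at most $2\theta f(X)$. Otherwise, repeatedly extract such a group from the remaining strategies until $\theta|X|$ are collected. At least $|X|/2$ strategies remain before each extraction, so $16q$ extractions suffice. Thus (2) holds with $c=d=1040q$.

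**Rectangles.** For each of the $q$ rectangle types, draw horizontal lines spaced by its height and avoiding all horizontal edges. Each footprint crosses exactly one line of its type. Put footprints of the same type and line into one *class*. A target is covered by at most two classes of each type, so the class values sum to at most $2qf(X)$.

Sort a class by left edge, which also sorts it by right edge. We claim that the targets covered by both a prefix and its complementary suffix weigh at most $4w$.

Among such targets on or above the line, take a highest one, $z$. Let $A$ be a prefix rectangle and $B$ a suffix rectangle covering $z$. Any other such target $z'$ lies within the vertical range of both. It is not left of $A$, since a suffix rectangle covers it. It is not right of $B$, since a prefix rectangle covers it. As $A$ and $B$ overlap, $z'\in A\cup B$. These targets therefore weigh at most $2w$. The same argument applies below the line, proving the claim.

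Cut the class into consecutive groups, closing a group as soon as its value exceeds $12w$. Each group has value at most $13w$. If there are $k$ groups with total value $\Sigma$, then
$$12w(k-1)\le\Sigma\le f(\text{class})+4w(k-1).$$
Hence $\Sigma\le\frac32f(\text{class})$. Grouping gives $(c,d)=(3q,13)$, so $\Gamma=48q+42$.

**Distance model.** For a target $z$, let $\rho_1<\dots<\rho_k$ be its distinct distances to the candidate sensor positions. Create elements $(z,\rho_j)$ of weight $\phi_z(\rho_j)-\phi_z(\rho_{j+1})$, taking the subtracted term to be zero for $j=k$. Let $s$ cover $(z,\rho)$ when $\|x_s-z\|\le\rho$. Then $f$ is the coverage function of these elements, and the reduction to $n$ unit elements applies.

Strategy $s$ covers $(z,\rho)$ exactly when the plane $\xi\mapsto\|z\|^2-\rho^2-2\langle z,\xi\rangle$ passes through or below the point $(x_s,-\|x_s\|^2)\in\mathbb R^3$. Raise these points slightly, and then perturb the planes into general position without changing coverage.

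We use the shallow cutting theorem [18], [23]. For $n$ planes and $1\le w\le n$, it provides $O(n/w)$ downward-unbounded vertical prisms that cover all points with at most $w$ planes below them. Each prism meets $O(w)$ planes.

Group the strategies by a prism containing their point. A plane below that point meets the prism. So each group has value $O(w)$, and the group values sum to $O(n)=O(f(X))$. Grouping gives $c,d=O(1)$. ∎

### e) Proof of Proposition 1

1) We use a routine reduction with $\alpha=0$. Consider 3-CNF formulas with $n$ variables, each occurring in five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\delta$ fraction of the $5n/3$ clauses can be satisfied [24].

Give each literal a separate cluster of five unit targets, and assign its occurrences to distinct targets. Place each cluster on a small circle for disks, or on a short diagonal segment for squares. A footprint can then cover any single target of the cluster, or all five.

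One robot per variable covers the whole cluster of one of its two literals, which we read as false. One robot per clause covers the target of one of its three occurrences. The optimum is $5n$ plus the maximum number of satisfied clauses, so a constant gap remains.

2) Put $n=\alpha+1$. The first clique has $n$ robots, each able to cover either a common target of weight $\sqrt n$ or a private target of weight 1. The second has $\alpha$ robots. In instance A these cover nothing, and in instance B each covers a private target of weight $n$. Both instances have $\kappa=1$, and the first clique acts identically in them.

If one of its robots chooses a private target, then in A the attacker leaves value 1, while $f^\star=\sqrt n$. Otherwise, in B the attacker disables the second clique and leaves value $\sqrt n$, while $f^\star\ge n$. ∎
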